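# The Price of Partial Emphasis in Off-policy Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic weightings turn the off-policy actor update into the gradient of an objective. Because their estimates are noisy, the ACE algorithm of Imani, Graves and White includes a parameter $\lambda_a$ that mixes this gradient with the semi-gradient of OffPAC. For $\lambda_a<1$ the objective can decrease during learning. In this work, we determine by how much. Suppose that rewards are nonnegative, the horizon is $H$ and the critic is exact, and let $\beta=(1-\lambda_a)/\lambda_a$. When aliased states share one binary decision, the worst-case loss factor is exactly $\binom{H-1+\beta}{H-1}$. For analytic actors with $d\ge2$ parameters in a bounded region, its logarithm is $\min\{H,\beta H^{(d-1)/2}\}$ up to logarithmic factors. The upper bound is uniform over MDPs, and state aliasing with two actions attains it. With four parameters, every fixed $\lambda_a<1$ can permanently reduce a nearly optimal return to an exponentially small fraction of itself.

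## 1 Introduction

An off-policy actor improves one policy from data generated by another. When it cannot choose its action separately in every state, it has to compromise between states, and the weight given to each state decides the compromise. OffPAC weights states by how often the behaviour policy visits them (Degris et al., 2012). Imani et al. (2018) showed that the gradient of the off-policy objective instead requires the emphatic weighting of Sutton et al. (2016). In their three-state example, OffPAC starts near the best representable policy and moves to a worse one.

Their algorithm, Actor-Critic with Emphatic weightings (ACE), interpolates between OffPAC at $\lambda_a=0$ and the gradient at $\lambda_a=1$. They found $\lambda_a=0.5$ sufficient on that example, and suggested $0.9$ as a default. It is natural to ask what such a choice guarantees. If an actor starts from a good policy and uses most of the emphasis, how much of its return is it sure to keep?

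Earlier analyses address neighbouring questions. Uncorrected weightings can be harmless for tabular policies (Degris et al., 2012; Laroche and Tachet des Combes, 2021), and can lead to poor policies under aliasing (Liu et al., 2019; Nota and Thomas, 2020; Graves et al., 2023). Decayed and truncated emphatic traces have been studied for value-based methods (Hallak et al., 2016; Zhang and Whiteson, 2022). For general actors, Mambelli et al. (2024) and Wang et al. (2025) bound the gradient error caused by a mismatched state distribution, and the latter deduce approximate stationarity. This leaves open how far the objective can drift while its gradient stays small. The closest work is by Tadić and Doucet (2017), who use Yomdin's (1983) quantitative Sard theorem to control the asymptotic fluctuation of biased gradient methods. Their constants depend on the objective. To our knowledge, the worst-case loss over MDPs has not been studied for intermediate $\lambda_a$.

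In this work, we find that loss, exactly for one shared decision and up to logarithmic factors in the exponent for any fixed number of parameters. The answer changes qualitatively with that number.

| Parameters | Worst loss factor for fixed $\lambda_a\in(0,1)$ | Largest order of $1-\lambda_a$ with bounded loss |
|---|---|---|
| $1$ | $\binom{H-1+\beta}{H-1}\sim H^\beta/\Gamma(1+\beta)$ | $1/\log H$ |
| $2$ | $\exp\tilde\Theta(\sqrt H)$ | $\tilde\Theta(H^{-1/2})$ |
| $3$ | $\exp\tilde\Theta(H)$ | $\tilde\Theta(H^{-1})$ |
| $d\ge4$ | $\exp\Theta(H)$ | $\tilde\Theta(H^{-(d-1)/2})$ |

Here $\tilde\Theta$ hides powers of $\log H$, and the last three rows concern parameters that remain in a bounded region. The mechanism is that the bias can steer the actor wherever the logarithm of the objective is nearly flat. Episodes of length $H$ can create nearly flat corridors of width about $H^{-1/2}$, and a corridor of that width can have length about $H^{(d-1)/2}$.

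## 2 Problem Formulation

We use the setting of Imani et al. (2018): a finite MDP with transition-based discounts in $[0,1]$, a behaviour policy with limiting distribution $d_\mu$, and an interest function $i\ge0$. Rewards are **nonnegative**. The MDP has **horizon $H$** if the discounts on any $H$ consecutive transitions have product zero, as they do when episodes last at most $H$ steps.

Let $\nu(s)=d_\mu(s)i(s)$. For a smooth, positive policy $\pi(s,a;\theta)$ with $\theta\in\mathbb R^d$, the objective is

$$J(\theta)=\sum_s\nu(s)v_\pi(s)=\sum_\omega c_\omega\prod_{(s,a)\in\omega}\pi(s,a;\theta).\tag{1}$$

The second expression expands the return over state-action sequences $\omega$ of length at most $H$. The coefficients $c_\omega$ are nonnegative and do not depend on $\theta$. We exclude the case $J\equiv0$, so $J>0$ everywhere.

The emphatic weighting is $m^\top=\nu^\top(I-P_{\pi,\gamma})^{-1}$, where $P_{\pi,\gamma}$ is the discounted transition matrix. Theorem 1 of Imani et al. (2018) gives the gradient, and replacing $m$ by $\nu$ gives the semi-gradient:

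$$\nabla J=\sum_s m(s)\sum_a\nabla\pi(s,a;\theta)\,q_\pi(s,a),\qquad g_0=\sum_s\nu(s)\sum_a\nabla\pi(s,a;\theta)\,q_\pi(s,a).$$

From here on we write $\lambda$ for $\lambda_a$, and $\beta=(1-\lambda)/\lambda$. ACE uses the weighting $\lambda m+(1-\lambda)\nu$. With an exact critic, its expected update in the limit of small step-sizes is

$$\dot\theta_t=g_\lambda(\theta_t),\qquad g_\lambda=\lambda\nabla J+(1-\lambda)g_0.\tag{2}$$

We study the **loss factor** $J(\theta_0)/J(\theta_t)$. Multiplicative measures of this kind are standard in the study of partially altruistic games, where each player maximizes a mixture of its own payoff and the total payoff (Chen et al., 2014).

An **aliased actor with $d$ parameters** has two actions, $0$ and $1$, and divides the states into $d$ classes. In class $k$ it takes action $1$ with probability $p_k=1/(1+e^{-\theta_k})$. Up to a rescaling of time, the actor in the three-state example of Imani et al. is the case $d=2$.

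## 3 An Exact Loss Bound for One Shared Decision

We begin with a single class, where the worst case has a closed form and the parameter may be unbounded.

**Theorem 1 (Exact loss bound).** *Let $\lambda\in(0,1]$. For the aliased actor with one parameter, in every MDP with horizon $H$, every solution of (2) satisfies*

$$\frac{J(\theta_0)}{J(\theta_t)}\le\Pi:=\binom{H-1+\beta}{H-1}=\prod_{j=1}^{H-1}\Big(1+\frac\beta j\Big)\qquad\text{for all }t\ge0.$$

*No smaller constant is valid, even when $i\equiv1$.*

For two-step episodes, the actor keeps a fraction $\lambda$ of its objective. For $\lambda=1/2$ it keeps a fraction $1/H$.

*Proof.* We prove the bound here and its sharpness in Section 5.1. The case $\beta=0$ is gradient ascent, so let $\beta>0$.

A scalar autonomous flow is monotone. After relabelling the actions, we may assume that the probability $p$ of action $1$ rises from $p_0$ to $p_1$. Regard $J$ and $Q_a=\sum_s\nu(s)q_\pi(s,a)$ as functions of $p$. Multiplying the terms of (1) by powers of $p+(1-p)$ gives

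$$J(p)=\sum_{k=0}^Hc_k\,p^k(1-p)^{H-k},\qquad c_k\ge0.$$

The function $Q_0$ has a similar expansion of degree $H-1$, and $Q_0(0)=J(0)=c_0$. Hence $Q_0(p)\ge c_0(1-p)^{H-1}$.

The update has the sign of $J'+\beta(Q_1-Q_0)$, and $p(Q_1-Q_0)=J-Q_0$. Therefore

$$pJ'(p)+\beta J(p)\ge\beta c_0(1-p)^{H-1}\qquad\text{on }[p_0,p_1].\tag{3}$$

We may take $p_1=1$. Indeed, the polynomial $p\mapsto J(p_1p)$ has the same $c_0$ and satisfies (3) on $[p_0/p_1,1]$. Its coefficients are nonnegative because $1-p_1p=(1-p)+(1-p_1)p$.

Multiplying (3) by $p^{\beta-1}$ and integrating gives, for every $w\in[p_0,1]$,

$$J(1)\ge w^\beta J(w)+\beta c_0\int_w^1p^{\beta-1}(1-p)^{H-1}dp.\tag{4}$$

To choose $w$, consider the negative binomial probabilities and their tails,

$$a_j(w)=\binom{j+\beta}{j}w^{\beta+1}(1-w)^j,\qquad S_j(w)=\sum_{l\ge j}a_l(w),\qquad S_0=1.$$

Differentiating $S_H=1-\sum_{j<H}a_j$ gives a telescoping sum equal to $-\Pi(H+\beta)w^\beta(1-w)^{H-1}$. Thus

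$$S_H(w)=\Pi\Big[w^\beta(1-w)^H+\beta\int_w^1p^{\beta-1}(1-p)^{H-1}dp\Big],$$

since both sides have that derivative and vanish at $w=1$. For $w<1$, inequality (4) becomes

$$\Pi J(1)\ge c_0S_H(w)+a_{H-1}(w)\sum_{k\ge1}c_k\Big(\frac w{1-w}\Big)^{k-1}.\tag{5}$$

The ratios $a_{j+1}/a_j=(1-w)(1+\beta/(j+1))$ decrease in $j$ and are at least $1-w$. It follows that $S_j/a_j$ decreases. So the ratios $S_{j+1}/S_j=1-a_j/S_j$ also decrease, and they too are at least $1-w$. Consequently

$$S_H\ge(1-w)^H,\qquad S_{H-1}\ge S_H^{(H-1)/H}.$$

Since $S_H$ falls continuously from $1$ to $0$, we can choose $w\in(0,1)$ with $S_H(w)=(1-p_0)^H$. The first inequality gives $w\ge p_0$. The second gives

$$a_{H-1}(w)=S_{H-1}-S_H\ge p_0(1-p_0)^{H-1}.$$

The right side of (5) is therefore at least $\sum_kc_kp_0^k(1-p_0)^{H-k}=J(p_0)$. ∎

## 4 A Loss Bound for General Parameterizations

With several parameters the trajectory need not be monotone. We instead measure the set of objective values that it can cross downwards.

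**Assumption 1.** There are a cube $\Theta\subset\mathbb R^d$ and constants $r_0>0$ and $B\ge1$ such that every $\log\pi(s,a;\cdot)$ extends holomorphically to the complex $r_0$-neighbourhood of $\Theta$, with gradient of norm at most $B$.

This covers linear softmax policies with bounded features, and softmax outputs of a fixed tanh network with bounded inputs. The constants do not depend on the number of states.

Let $f=\log J$. The set of **$\varepsilon$-critical values** is

$$\Delta_\varepsilon=\{f(\theta):\theta\in\Theta,\ |\nabla f(\theta)|\le\varepsilon\},$$

and $|\Delta_\varepsilon|$ denotes its Lebesgue measure.

**Proposition 1.** *Let $\lambda>0$. Under Assumption 1, a solution of (2) that stays in $\Theta$ up to time $t$ satisfies*

$$\log\frac{J(\theta_0)}{J(\theta_t)}\le|\Delta_{\beta B}|\qquad\text{and}\qquad\frac1{J(\theta_t)}\le\frac1{J(\theta_0)}+\frac{\lambda\beta^2B^2}4\,t.$$

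*Proof.* The numbers $\nu(s)\pi(s,a;\theta)q_\pi(s,a)$ are nonnegative and sum to $J$. Hence $\xi=g_0/J$ is an average of vectors $\nabla\log\pi$, and $|\xi|\le B$. Along (2),

$$\dot f=\lambda J\,\langle\nabla f,\nabla f+\beta\xi\rangle\ge\lambda J\,|\nabla f|\,(|\nabla f|-\beta B).$$

Suppose $f(\theta_t)<f(\theta_0)$. When an intermediate value is first reached we have $\dot f\le0$, so that value belongs to $\Delta_{\beta B}$. This proves the first claim. The second follows from $\frac d{dt}J^{-1}=-\dot f/J\le\lambda\beta^2B^2/4$. ∎

The second inequality shows that a large loss takes a long time. The first uses near-critical values as Tadić and Doucet (2017) do. The main difficulty is to bound their measure uniformly over MDPs.

**Proposition 2.** *Under Assumption 1, in every MDP with horizon $H\ge2$ and for every $\varepsilon\ge H^{-d}$,*

$$|\Delta_\varepsilon|\le C\,\varepsilon\,H^{(d-1)/2}(\log H)^{C_d}.$$

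*Here $C$ depends only on $d,\Theta,r_0,B$, and $C_d$ depends only on $d$.*

The proof is in Appendix A.

**Theorem 2 (General loss bound).** *Under Assumption 1, let $H\ge2$ and $\beta\ge H^{-d}$. In every MDP with horizon $H$, every solution of (2) that stays in $\Theta$ up to time $t$ satisfies*

$$\log\frac{J(\theta_0)}{J(\theta_t)}\le C\min\big\{H,\ \beta H^{(d-1)/2}(\log H)^{C_d}\big\},$$

*where the constants depend on the same quantities as in Proposition 2.*

*Proof.* Equation (1) gives $|\nabla f|\le BH$, so $f$ varies by at most $BH\operatorname{diam}\Theta$ on $\Theta$. The other bound combines Propositions 1 and 2. ∎

For smaller $\beta$ the bound for $\beta=H^{-d}$ applies, because $\Delta_\varepsilon$ increases with $\varepsilon$.

The argument also covers inaccurate emphatic weightings. We have $\sum_sm(s)v_\pi(s)\le HJ$, since each reward is counted at most $H$ times. A weighting $\hat m$ with $|\hat m-m|\le\delta m$ therefore gives an update $J(\nabla f+\delta H\xi)$ with $|\xi|\le B$, and Theorem 2 holds with $\delta H$ in place of $\beta$.

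## 5 Counterexamples

We now show that aliased actors attain both bounds. It is convenient to construct episodic examples in which $\nu$ is the start-state distribution, and then convert them to $i\equiv1$.

For the conversion, replace each start state $s$ by two equally likely copies $(s,0)$ and $(s,1)$ in the same class. In $(s,a)$, action $a$ has its original effect and the other action ends the episode without reward. Double all rewards. When $\nu$ is the new start distribution, $J$ and $g_0$ are unchanged.

Let the behaviour policy take the terminating action with probability $1-\delta$, and act uniformly in later states. As $\delta\to0$, $d_\mu$ tends to the start distribution. Both $J$ and $g_\lambda$ are linear in $\nu$, with coefficients bounded in $\theta$. The example with $i\equiv1$ therefore approximates the original $J$ and $g_\lambda$ uniformly, as closely as we wish.

### 5.1 Sharpness for One Shared Decision

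For $H=1$ or $\beta=0$ there is nothing to show. Otherwise fix $0<b<\beta$ and set

$$J(p)=\int_0^1b\,x^{b-1}(1-px)^{H-1}dx=\sum_{k=0}^Hc_kp^k(1-p)^{H-k}.$$

The coefficients are nonnegative because $1-px=(1-p)+(1-x)p$, and $c_0=1$. Take an episode of $H$ steps whose state records the actions so far. Pay $c_k$ for $k$ ones followed by $H-k$ zeros, and nothing for any other sequence. This MDP has objective $J$, and $Q_0=(1-p)^{H-1}$.

Differentiating $p^bJ(p)=\int_0^pb\,x^{b-1}(1-x)^{H-1}dx$ gives $pJ'+bJ=bQ_0$. Hence

$$p\,[J'+\beta(Q_1-Q_0)]=(\beta-b)(J-Q_0)>0\qquad\text{for }0<p\le1.$$

Every trajectory therefore tends to $p=1$. Since $J$ is decreasing, this is the worst policy in the class. Moreover,

$$J(0)/J(1)=\binom{H-1+b}{H-1}.$$

Taking $p_0$ small, $t$ large and $b$ close to $\beta$ brings the loss factor arbitrarily close to $\Pi$. The conversion to $i\equiv1$ changes a finite-time trajectory arbitrarily little. This completes the proof of Theorem 1.

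### 5.2 The Impact of the Number of Parameters

**Theorem 3 (Matching lower bound).** *For each $d\ge2$ there are $c>0$ and $H_0$ with the following property. Let $H\ge H_0$ and $\beta\in[H^{-d},\infty]$. There are an MDP with horizon $H$, returns in $[0,4]$ and $i\equiv1$, an aliased actor with $d$ parameters, and a nonempty open set of initial points $\theta_0$ for which:*

1. *$J(\theta_0)\ge(1-1/H)\sup_\theta J(\theta)$;*
2. *the solution of (2) remains in $[-1,1]^d$;*
3. *for all sufficiently large $t$,*

$$\log\frac{J(\theta_0)}{J(\theta_t)}\ge c\min\Big\{\frac H{\kappa(H)^2},\ \beta\Big(\frac H{\log H}\Big)^{(d-1)/2}\Big\},$$

*where $\kappa(x)=\log x$ if $d=2$ and $\kappa(x)=1$ if $d\ge3$.*

We guide the actor down a long corridor in policy space. If an early, highly rewarded part of the corridor passed close to a late part, it would pull the actor back. The following lemma supplies the separation that prevents this.

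**Lemma 1.** *Let $d\ge2$ and $K\ge4$, and let $n$ be sufficiently large in terms of $d$. There is a nearest-neighbour path $z_0,\dots,z_M$ in $\{0,\dots,n\}^d$ such that*

$$|j-j'|\le K|z_j-z_{j'}|^2\quad\text{for all }j,j',\qquad M\ge c_d\min\{n^d,\ Kn^2/\kappa(n)^2\}.$$

The path, constructed in Appendix B, is a Peano curve with gaps in the manner of Osgood (1903). Its use follows the idea of Whitney's (1935) function that is nonconstant on an arc of critical points.

*Proof of Theorem 3.* Constants $C$ depend only on $d$.

**Step 1: Choosing the objective and the bias separately.** Let $N=\lfloor H/d\rfloor$. Take functions $W:[0,1]^d\to[0,1]$ and $V:[0,1]^d\to\mathbb R^d$ with $|V|\le3$, to be specified in Step 2.

An episode starts in a uniformly random class $k$ and continues in a fixed order until each class has been visited exactly $N$ times. The state records the history. Let $a$ be the first action, and let $Y_j$ be the fraction of visits to class $j$ on which action $1$ is taken. The only reward comes at the end, and equals

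$$W(Y)\Big(1+\tfrac14V_k(Y)(a-Y_k)\Big)\in[0,2].$$

The variables $NY_j$ are independent binomials with parameters $(N,p_j)$, independent of $k$. Given $(k,Y)$, exchangeability makes $a$ Bernoulli with mean $Y_k$. The score of the first action is $(a-p_k)e_k$. Writing $D(y)=\operatorname{diag}(4y_j(1-y_j))$, we obtain

$$J=\mathbb E\,W(Y),\qquad\nabla J=N\,\mathbb E[W(Y)(Y-p)],\qquad g_0=\frac{\nabla J}{dN}+\frac{\mathbb E[W(Y)D(Y)V(Y)]}{16d}.\tag{6}$$

Thus $V$ affects the update without affecting the objective.

**Step 2: The corridor.** For a small constant $\eta_0\le1$ and a large constant $C_1$, set

$$L=\sqrt{2(d+2)\log N},\quad\ell=\frac{8L}{\sqrt N},\quad\eta=\eta_0\min\{\beta,\sqrt N\},\quad K=\frac{N\ell}{C_1\eta},\quad n=\Big\lfloor\frac1{20\ell}\Big\rfloor.$$

Since $K\ge8L/C_1$, Lemma 1 applies for large $H$. Place a cube of side $\ell$ centred at $0.47\cdot\mathbf1+\ell z_j$ for each $j$. These cubes have disjoint interiors and lie in $[0.45,0.55]^d$.

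In each cube, join the centres of the entry and exit faces by a segment or by a quarter circle of radius $\ell/2$. Use segments in the first and last cubes. This gives a unit-speed $C^1$ curve $\zeta:[0,\Lambda]\to\mathbb R^d$ with $\Lambda\ge\ell M/2$.

The *corridor* consists of the points

$$y=\zeta(\tau)+u,\qquad u\perp\zeta'(\tau),\qquad|u|\le\ell/4.$$

Each piece of it stays in its own cube, so $\tau(y)$ and $u(y)$ are well defined. We have $\nabla|u|^2=2u$. On each piece, $\nabla\tau$ is $\zeta'(\tau)$ times a factor in $[2/3,2]$, because the curvature is at most $2/\ell$.

The *core* is the subset with $|u|\le\ell/8$ and $\ell\le\tau\le\Lambda-\ell$. The ball of radius $\ell/8$ around any core point lies in the corridor.

Let $\chi(\tau)$ equal $1$ up to $\Lambda-2\ell$, equal $-1$ from $\Lambda-\ell$ on, and be linear in between. On the corridor define

$$W(y)=e^{-\eta(\tau-3\ell)_+},\qquad V(y)=\chi(\tau)\zeta'(\tau)-8u/\ell,$$

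and set both to zero elsewhere. On each of the balls just mentioned, $\log W$ is $2\eta$-Lipschitz and $V$ is $C/\ell$-Lipschitz.

Now take corridor points $p$ and $y$, in cubes $j$ and $j'$, with $|y-p|>\ell/8$. Then $\ell|z_j-z_{j'}|\le C|y-p|$, and Lemma 1 gives

$$|\tau(y)-\tau(p)|\le\ell(|j-j'|+1)\le CK|y-p|^2/\ell.$$

Fixing $C_1$ large enough, we obtain

$$W(y)\le W(p)\,e^{N|y-p|^2/4}.\tag{7}$$

This also holds when $y$ is outside the corridor.

**Step 3: The update in the core.** Fix $p$ in the core, and put $Z=\sqrt N|Y-p|$ and $h=W(Y)/W(p)$. Integrating Hoeffding's inequality in each coordinate gives $\mathbb E\,e^{Z^2}\le3^d$.

If $Z\le L$, the Lipschitz bound and $\eta\le\sqrt N$ give $|h-1|\le2\eta N^{-1/2}Ze^{2Z}$. If $Z>L$, then (7) gives $|h-1|\le e^{Z^2/4}$. Therefore

$$\mathbb E\big[|h-1|(1+Z)\big]\le\frac{C\eta}{\sqrt N}+Ce^{-L^2/2}\le\frac{C\eta}{\sqrt N}\tag{8}$$

for large $H$, since $e^{-L^2/2}=N^{-d-2}$ and $\eta\ge\eta_0H^{-d}$. Using $\mathbb E[Y-p]=0$ in (6), we get

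$$\Big|\frac J{W(p)}-1\Big|\le\frac{C\eta}{\sqrt N},\qquad\frac{|\nabla J|}{W(p)}\le\sqrt N\,\mathbb E\big[|h-1|Z\big]\le C\eta.\tag{9}$$

We also have $\mathbb E|V(Y)-V(p)|\le C/L$, and $\|D-I\|\le0.01$ on the corridor. Together with (8), these give

$$\big|\mathbb E[hD(Y)V(Y)]-V(p)\big|\le0.03+C\eta_0+C/L.$$

The terms of $g_\lambda/((1-\lambda)W(p))$ that involve $\nabla J$ have norm at most $(\beta^{-1}+(dN)^{-1})C\eta\le C\eta_0$. Finally, $\dot p=\frac14D(p)g_\lambda$. Choosing $\eta_0$ small and then $H_0$ large, we conclude that throughout the core

$$\dot p=\frac{(1-\lambda)W(p)}{64d}\big(V(p)+e(p)\big),\qquad|e(p)|\le\tfrac14.\tag{10}$$

**Step 4: Following the corridor.** We use only $|e|\le1/2$. Where $|u|=\ell/8$, we have $\langle u,V+e\rangle\le-|u|/2$, so the flow points inward. Where $\chi=1$, we have $\langle\zeta',V+e\rangle\ge1/2$, so $\tau$ increases at a rate bounded away from zero. Where $\chi=-1$, $\tau$ decreases.

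The core is thus forward invariant, which proves claim 2. Every trajectory in it reaches $\tau\ge\Lambda-2\ell$ in finite time and stays there.

Start anywhere in the interior of the core with $\tau<2\ell$. Then $W=1$ on the surrounding ball, so

$$J(\theta_0)\ge\Pr(Z\le L)\ge1-3^dN^{-2d-4}.$$

Since $J\le1$ everywhere, this proves claim 1. For large $t$, (9) gives

$$\log J(\theta_t)\le-\eta(\Lambda-5\ell)+C\eta/\sqrt N\le-\eta\Lambda/2.$$

By Lemma 1,

$$\eta\Lambda\ge c\min\{\eta\ell^{1-d},\ N/\kappa(H)^2\}.$$

If $\beta\le\sqrt N$, the first term has order $\beta(H/\log H)^{(d-1)/2}$. If $\beta>\sqrt N$, it is at least a constant times the second term. In both cases $|\log J(\theta_0)|$ is negligible in comparison, which proves claim 3.

All these estimates have slack, and $W$ is bounded away from zero on the compact core. They therefore survive the conversion to $i\equiv1$, after which returns lie in $[0,4]$. ∎

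## 6 Conclusions and Future Work

We determined how much of its objective an actor can lose by using only part of the emphatic weighting. For one shared decision, any positive amount of emphasis reduces an unbounded loss factor to one that is polynomial in the horizon. For $d\ge2$ parameters, keeping a constant fraction of the objective in every MDP requires $1-\lambda_a$ to be at most about $H^{-(d-1)/2}$.

This limits the trade-off that $\lambda_a$ can offer in the worst case. With $i\equiv1$, the sampled emphasis is $1-\lambda_a+\lambda_aF_t$, where $F_t$ is the followon trace. Its variance is $\lambda_a^2$ times that of $F_t$, so the values of $\lambda_a$ that are safe for long horizons remove a vanishing share of that variance.

Our results concern expected updates with an exact critic, and the counterexamples do not show that large losses are typical. For $d\ge2$, the logarithmic factors remain undetermined, and the upper bound requires bounded parameters. It would also be useful to know whether sampling noise can shorten the time needed to incur these losses.

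## Appendix A: Proof of the Bound on Near-Critical Values

### A.1 Preliminaries

Constants in this appendix depend only on $d,\Theta,r_0,B$. We may assume that $H$ is large, since an MDP with horizon $H$ also has every larger horizon.

Write (1) as $J=\sum_\omega c_\omega e^{l_\omega}$, where $l_\omega$ is a sum of at most $H$ log-probabilities. By Assumption 1 and Cauchy's estimates, the first and second derivatives of $l_\omega$ are $O(H)$ on the complex $2r_0/3$-neighbourhood of $\Theta$. For real $\theta$ within $r_0/3$ of $\Theta$ and real $y$ with $|y|\le r_0/3$, it follows that

$$|\nabla f(\theta)|\le CH,\qquad\nabla^2f(\theta)\succeq-CH\,I,\qquad|J(\theta+\mathrm iy)|\le J(\theta)\,e^{CH|y|^2}.\tag{11}$$

Indeed, under the weights $c_\omega e^{l_\omega}/J$, the gradient $\nabla f$ is the mean of $\nabla l_\omega$. The Hessian $\nabla^2f$ is the mean of $\nabla^2l_\omega$ plus a covariance matrix. The last inequality holds term by term, because the linear Taylor term of $l_\omega(\theta+\mathrm iy)$ is purely imaginary.

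We use the following result of Donaldson (1996, Proposition 29), which builds on the work of Yomdin.

> There are constants $C,\varsigma$, depending only on $d$, with this property. For every real polynomial $R$ of degree at most $D$ on $\mathbb R^d$, there are arbitrarily small $\delta>0$ for which $\{|x|\le1,\ R\le1\}$ is a union of at most $CD^\varsigma$ pieces, and any two points of one piece are joined within $\{|x|\le1,\ R\le1+\delta\}$ by a path of length at most $CD^\varsigma$.

Rescale a ball to the unit ball, apply this with $R=|\nabla P|^2/\varepsilon^2$, and integrate $\nabla P$ along the paths. We obtain:

**(Y)** If $P$ is a polynomial of degree at most $D$, its $\varepsilon$-critical values on a ball of radius $r$ are covered by $CD^\varsigma$ intervals of length $CD^\varsigma\varepsilon r$.

As in Yomdin's and Donaldson's arguments, we apply (Y) to Taylor polynomials. Here, however, $f$ can have curvature of order $H^2$, so a uniform grid of mesh $H^{-1/2}$ does not allow low-degree approximation. We use pieces adapted to $f$. Step 1 below is a lattice version of the polyhedral approximation of convex sets (Dudley, 1974), and Step 2 uses a variant of the regions of Macbeath (1952).

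### A.2 Proof of Proposition 2

Cover $\Theta$ by a bounded number of cubes $\mathcal Q$ whose concentric doubles $2\mathcal Q$ lie within $r_0/4$ of $\Theta$. It suffices to treat one of them.

**Step 1: Simplices on which $f$ is nearly affine.** We claim that $\mathcal Q$ is covered by $O(H^{d/2})$ simplices in $2\mathcal Q$, each of diameter $O(H^{-1/2})$, such that on each one $f$ is within $O(1)$ of an affine function of slope $O(H)$.

By (11), for a suitable $A=CH$ the function $\Psi(\theta)=f(\theta)+A|\theta|^2$ is $A$-strongly convex on $2\mathcal Q$, with gradient $O(H)$. Let $\mathcal L=\sqrt A\,\mathbb Z^d\cap[-C'H,C'H]^d$. Take $C'$ large enough that every such gradient is within $\sqrt{dA}/2$ of $\mathcal L$. For $y\in\mathcal L$ define the affine function

$$\psi_y(\theta)=\langle y,\theta\rangle+\min_{x\in2\mathcal Q}\{\Psi(x)-\langle y,x\rangle\}-\epsilon_y,$$

with generic $\epsilon_y\in[0,1]$. Strong convexity gives

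$$0\le\Psi(\theta)-\psi_y(\theta)\le\frac{|y-\nabla\Psi(\theta)|^2}{2A}+1\qquad\text{on }2\mathcal Q.$$

Hence $0\le\Psi-\max_y\psi_y\le d/8+1$ there.

Divide $\mathbb R^d$ into the convex polyhedral cells on which a given $\psi_y$ is largest. On the intersection of such a cell with $2\mathcal Q$, the $A$-strongly convex function $\Psi-\psi_y$ takes values in $[0,d/8+1]$. The midpoint inequality shows that this intersection has diameter $O(H^{-1/2})$. By convexity, a cell that meets $\mathcal Q$ therefore lies inside $2\mathcal Q$ when $H$ is large. On such a cell, $A|\theta|^2$ is within $O(1)$ of one of its tangent functions, so $f$ has the required affine approximation.

It remains to triangulate these cells. For generic $\epsilon_y$, the cell complex is dual to a regular triangulation with vertices in $\mathcal L$ (see De Loera et al., 2010). Each $d$-simplex of that triangulation has volume at least $A^{d/2}/d!$, and their total volume is $O(H^d)$. The cell complex thus has $O(H^{d/2})$ vertices. Each vertex belongs to $(d+1)!$ complete flags of faces, since it is dual to a simplex. Barycentric subdivision of the cells meeting $\mathcal Q$ has one simplex per flag, which proves the claim.

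**Step 2: Pieces with room around them.** Fix one simplex $\Sigma$, with vertices $v_0,\dots,v_d$ and affine approximation $\psi$. For $z\in\Sigma$ with barycentric coordinates $t_0,\dots,t_d$, define the symmetric convex body

$$E_z=\Big\{\sum_js_jv_j+x:\ \sum_js_j=0,\ \ |s_j|\le t_j+\tfrac1H,\ \ |x|\le\tfrac1H\Big\}.$$

It contains the ball of radius $1/H$ and lies in a ball of radius $CH^{-1/2}$. Every point of $z+E_z$ is within $C/H$ of $\Sigma$. Since $f$ and $\psi$ have slope $O(H)$, we get $|f-\psi|\le C$ on $z+E_z$.

Let $\delta>0$ be a constant, to be fixed in Step 3. Group the points of $\Sigma$ by the integers $\lfloor\log_{1+\delta}(t_j+1/H)\rfloor$ for $j=0,\dots,d$. There are $O(\log^{d+1}H)$ groups. If $z$ belongs to a group, the whole group lies in $z+\delta E_z$.

**Step 3: Polynomial approximation.** By (11), the holomorphic function

$$G(x)=J(z+x)\,e^{-\psi(z+x)}$$

satisfies $|G|\le C$ on $E_z+\mathrm iE_z$, and $G(0)\ge1/C$. These constants do not depend on $\delta$.

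By John's ellipsoid theorem, there is a linear map $T$ with $T\mathbb B\subset E_z\subset\sqrt d\,T\mathbb B$, where $\mathbb B$ is the unit ball. In particular, $\|T^{-1}\|\le\sqrt d\,H$. The function $G\circ T$ is bounded on the complex unit ball. Cauchy's estimates then give a constant $\delta_0\in(0,1)$ such that $|G(Tw)/G(0)-1|\le1/2$ for complex $|w|\le\delta_0$.

On that ball, $\log(G(Tw)/G(0))$ is holomorphic and bounded by $1$. Its Taylor polynomial of degree $D$ approximates it, and its gradient, to within $C2^{-D}$ on $|w|\le\delta_0/4$. Fix $\delta=\delta_0/(4\sqrt d)$ and take $D=\lceil C\log H\rceil$. Undoing $T$ and adding back $\psi+\log G(0)$ gives a real polynomial $P$ of degree at most $D$ with

$$|f-P|+|\nabla f-\nabla P|\le H^{-d-1}\le\varepsilon/H\qquad\text{on }z+\delta E_z.$$

**Step 4: Summation.** Every $\varepsilon$-critical value of $f$ on a group is within $\varepsilon/H$ of a $2\varepsilon$-critical value of $P$ on a ball of radius $CH^{-1/2}$. By (Y), the values from one group lie in a set of measure at most $CD^{2\varsigma}\varepsilon H^{-1/2}$. There are $O(H^{d/2}\log^{d+1}H)$ groups in all, so

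$$|\Delta_\varepsilon|\le C\varepsilon H^{(d-1)/2}(\log H)^{d+1+2\varsigma}.\qquad∎$$

## Appendix B: Construction Details

*Proof of Lemma 1.* We construct paths with $M_k$ steps, each contained in a box and joining two opposite corners of it. The initial path and box are a single point, so $M_0=0$.

At stage $k$, choose the axis numbered $1+(k\bmod d)$, with unit vector $e$, and set

$$g_k=\Big\lceil\sqrt{6(M_k+1)/K}\Big\rceil.$$

Place three copies of the box along this axis, separated by gaps of length $g_k$. Reflect the middle copy in all the other coordinates. The exit corner of each of the first two copies now faces the entry corner of the next, and we join them by straight connectors in direction $e$. The new path joins opposite corners of its box and has $M_{k+1}=3M_k+2g_k$ steps.

We check by induction that the length of every subpath is at most $K$ times its squared displacement. This is immediate for a subpath within one copy or one connector. Two cases remain.

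- The subpath contains a whole connector. Its displacement along $e$ is then at least $g_k$, and its length is at most $3M_k+2g_k\le Kg_k^2$, since $K\ge4$.
- The subpath consists of a part of one copy, from $z$ to $z'$, together with $t\ge1$ connector steps at one or both ends. Then $z$ is the entry corner or $z'$ is the exit corner, so $\langle z'-z,e\rangle\ge0$. The squared displacement is at least $|z'-z|^2+t^2$, while the length is at most $K|z'-z|^2+t$.

It remains to estimate the sizes. From $M_{k+1}+1=3(M_k+1)+2(g_k-1)$ we get $M_k+1\ge3^k$, and then

$$M_{k+1}+1\le3(M_k+1)(1+3^{-k/2}).$$

Hence $M_k+1\le C3^k$ and $g_k\le1+C3^{k/2}/\sqrt K$.

A gap inserted at stage $j$ is tripled along its axis at most $(k-j)/d$ times before stage $k$. Every side of the $k$th box is therefore at most

$$\sum_{j<k}2g_j3^{(k-j)/d}\le C3^{k/d}+\frac{C3^{k/2}}{\sqrt K}\sum_{j<k}3^{-(k-j)(1/2-1/d)}.$$

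The last sum equals $k$ when $d=2$, and is bounded when $d\ge3$. Choose the largest $k$ with $3^k\le c\min\{n^d,Kn^2/\kappa(n)^2\}$, for a small constant $c$ depending on $d$. Then $k=O(\log n)$, every side is at most $n$, and $M_k\ge3^k-1$ has the required size. ∎
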